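\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Can jumps push the power variation ratio\\ above its Brownian value?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard test for a Brownian component uses the ratio of two power variations of order $p<2$, computed at two sampling frequencies. On stock data this ratio exceeds its Brownian value. We ask whether jumps can be responsible. Symmetric jumps cannot, whatever their L\'evy measure, whereas skewed jumps can. The first answer rests on a monotonicity theorem: for every symmetric L\'evy process $L$, the Laplace transform of $L_t^2/t$ is nonincreasing in $t$. It follows that $\|\xi+\eta\|_p^2\ge\|\xi\|_p^2+\|\eta\|_p^2$ for independent symmetric infinitely divisible variables and $-1<p<2$, $p\neq0$. It also follows that all infinitely divisible laws satisfy the R\'enyi entropy power inequality of order two with constant one. We deduce an upper critical value for the ratio, whose level is controlled uniformly over all symmetric models without leverage.
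\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a log-price $X$ is recorded on $[0,T]$ with a small time step $\Delta_n$. To decide whether $X$ has a Brownian component, A\"{\i}t-Sahalia and Jacod \cite{AJ} divide its truncated power variation of order $p<2$ at step $\Delta_n$ by the same quantity at step $k\Delta_n$. The ratio $S_n$ tends to $k^{1-p/2}$ if the Brownian component is there. For $1<p<2$ it tends to a smaller number if $X$ is a pure jump process with stable-like small jumps, so their test rejects for small values of $S_n$. On the two stocks which they study, however, $S_n$ lies \emph{above} $k^{1-p/2}$ at the highest frequencies. They attribute the excess to microstructure noise.

This reading treats the Brownian value as the largest one that a model without noise can produce. Is it? Stable-like jumps form a small class, and a limit theorem says nothing about a given sampling frequency. Nor is independence of the increments enough: for a simple random walk and $k=2$ the ratio tends to $2^{2-p}$, the square of the Brownian value.

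In this paper we show that the answer depends on the symmetry of the jumps. For symmetric jumps and no leverage, the ratio of the expected power variations is at most $k^{1-p/2}$. This holds at every frequency, for every L\'evy measure and for arbitrarily irregular characteristics, and any jump component makes the inequality strict. For $S_n$ itself we get a deviation bound which is uniform over all these models, and a first-order bound which allows for leverage. Without symmetry the bound fails for every $p$. For instance, with $p=1$ and $k=2$ there is a pure jump L\'evy martingale for which $S_n$ tends to $\sqrt e>\sqrt2$ along a sequence of frequencies.

The limits of such ratios for pure jump processes were studied by Todorov and Tauchen \cite{TT10,TT11} and Todorov \cite{T15}, under a stable-like assumption. Other tests for the Brownian component are given in \cite{CM,JKL,KLJ}. These papers identify limits in specified models, and do not address the extremal question. For L\'evy processes, the order of magnitude of $\E|L_t|^p$ is studied in \cite{LP}, and its apparent scaling exponent in the normal inverse Gaussian model in \cite{BP}.

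The closest exact results that we know of concern scale mixtures of centered Gaussian laws. For these, Averkamp and Houdr\'e \cite{AH} and Eskenazis, Nayar and Tkocz \cite{ENT} prove comparison theorems which make the moments monotone along the central limit theorem; see also \cite{LO} for uniform summands and \cite{ABBN} for Shannon entropy. Our inequalities show that every symmetric infinitely divisible law behaves like a Gaussian mixture in this respect, although it may be discrete or have many modes. At the endpoint $p=-1$ they become entropy power inequalities of R\'enyi type with constant $1$. For general densities such inequalities are known with smaller constants \cite{BC15}. At order infinity the best constant on the line is $1/2$ \cite{BC14}; see \cite{BRT} for its stability.

The method is as follows. The exponent $\psi$ of a symmetric L\'evy process satisfies $\psi(mv)\le m^2\psi(v)$ when $m$ is an integer, but not in general otherwise. It is therefore easy to compare time $t$ with the times $4t$ and $9t$, and the problem is to compare it with nearby times. As in work on Khinchin's inequality \cite{H,NP}, we pass to the Fourier side and then to level sets. The Laplace transform of $L_t^2/t$ becomes an average against a gamma law. We show that an infinitesimal dilation of this law can be produced by multiplying some of its mass by $4$ and some by $9$. This leads to a cohomological equation for the rotation by $\log_23$, which we solve with explicit bounds.

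Section \ref{sec:model} gives the assumptions and Section \ref{sec:results} the results. All proofs are in Section \ref{sec:tech}.

\section{The model}\label{sec:model}

A variable $\xi$ is symmetric and infinitely divisible if and only if $\E e^{iv\xi}=e^{-\psi(v)}$, where
\begin{equation}\label{psi}
\psi(v)=\frac{\sigma^2v^2}{2}+\int(1-\cos vx)\,F(dx)
\end{equation}
and $F$ is a symmetric measure on $\R\setminus\{0\}$ which integrates $x^2\wedge1$. We call $\psi$ the exponent of $\xi$. The associated symmetric L\'evy process $L$ is the one for which $L_t$ has exponent $t\psi$.

The observed process $X$ is a one-dimensional It\^o semimartingale on $(\Omega,\mathcal F,(\mathcal F_t),\P)$, with volatility $\sigma_t$ and L\'evy measure $F_t$; see \cite{JS} for these notions. Our finite-sample results use the following assumption.

\begin{assumption}\label{A1}
The measures $F_t$ are symmetric. There is a $\sigma$-field $\G$ with respect to which the processes $\sigma_t$ and $F_t$ are measurable. Given $\G$, the process $X$ has independent increments and
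\[
\E\bigl(e^{iv(X_t-X_s)}\mid\G\bigr)=\exp\Bigl(-\int_s^t\psi_r(v)\,dr\Bigr),
\]
where $\psi_r$ is given by \eqref{psi} with $(\sigma_r,F_r)$ in place of $(\sigma,F)$.
\end{assumption}

This excludes drift, skewness and leverage. On the other hand, $\sigma_t$ may vanish, neither $\sigma_t$ nor $F_t$ needs any regularity in time, and nothing is assumed about the activity of the jumps. The second assumption allows for leverage and drift.

\begin{assumption}\label{A2}
We have $X_t=X_0+\int_0^tb_s\,ds+\int_0^tH_{s-}\,dL_s$, where $L$ is a symmetric $(\mathcal F_t)$-L\'evy process with $F(\R)=\infty$. The process $H$ is c\`adl\`ag and adapted, with $\inf_{t\le T}|H_t|>0$ a.s. The drift $b$ is locally bounded, and $b=0$ if $L$ has finite variation.
\end{assumption}

\section{The results}\label{sec:results}

\subsection{The building blocks}

We use the notation of \cite{AJ}. With $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$ and $0<u\le\infty$, let
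\[
B(p,u,\Delta_n)_T=\sum_{i=1}^{T/\Delta_n}|\Delta_i^nX|^p1_{\{|\Delta_i^nX|\le u\}},\qquad
U(u,\Delta_n)_T=\sum_{i=1}^{T/\Delta_n}1_{\{|\Delta_i^nX|>u\}}.
\]
We fix an integer $k\ge2$ and suppose that $J_n=T/(k\Delta_n)$ is an integer, so that the increments fall into $J_n$ blocks of length $k$. For a cutoff $u_n$, the statistic is
\[
S_n=\frac{B(p,u_n,\Delta_n)_T}{B(p,u_n,k\Delta_n)_T}.
\]
Let $Z$ be standard normal, let $m_p=\E|Z|^p$, and define $z_a$ by $\P(Z>z_a)=a$. For a variable $\xi$ we set
\[
\V_p(\xi)=\Bigl(\frac{\E|\xi|^p}{m_p}\Bigr)^{2/p}\quad(-1<p<2,\ p\ne0),\qquad
\V_{-1}(\xi)=\frac1{2\pi\|f_\xi\|_\infty^2}.
\]
Here $f_\xi$ is the density of $\xi$, and $\V_{-1}(\xi)=0$ if there is no bounded density. These numbers lie in $[0,\infty]$. For a centered Gaussian variable they all equal the variance.

\subsection{Inequalities for infinitely divisible laws}

All our upper bounds come from the following result.

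\begin{theorem}\label{T1}
Let $L$ be a symmetric L\'evy process and let $\lambda>0$. The function
\[
t\longmapsto\E\exp(-\lambda L_t^2/t)
\]
is nonincreasing on $(0,\infty)$. It is strictly decreasing unless $F=0$.
\end{theorem}

\begin{theorem}\label{T2}
Let $p\in[-1,2)\setminus\{0\}$. Let $L$ be a symmetric L\'evy process with exponent \eqref{psi}, and let $\xi,\eta$ be independent, symmetric and infinitely divisible.
\begin{itemize}
\item[\textup{(i)}] The function $t\mapsto\V_p(L_t)/t$ is nondecreasing. If $F\ne0$, it is strictly increasing on the set where it is positive and finite. If $\V_p(L_1)<\infty$, it tends to $\sigma^2$ as $t\downarrow0$.
\item[\textup{(ii)}] We have
\begin{equation}\label{super}
\V_p(\xi+\eta)\ge\V_p(\xi)+\V_p(\eta).
\end{equation}
When both terms on the right are positive and finite, equality holds if and only if $\xi$ and $\eta$ are Gaussian.
\item[\textup{(iii)}] If $p<q<2$ and $q\ne0$, then $\V_p(\xi)\le\V_q(\xi)$.
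\end{itemize}
\end{theorem}

For $p>0$, the number $\V_p(L_t)/t$ is the squared volatility which one would infer from the $p$th power variation at step $t$ by ignoring the jumps. It can only decrease when the power or the step decreases, and when it is finite its infimum over $t$ is the variance of the Brownian component.

\begin{remark}
If $\xi=\sqrt A\,Z$ with $A\geq0$ independent of $Z$, then $\V_p(\xi)=(\E A^{p/2})^{2/p}$. So for Gaussian mixtures (ii) is the reverse Minkowski inequality and (iii) is Lyapunov's inequality. Under our hypotheses there need be no such $A$, as the difference of two independent Poisson variables shows.
\end{remark}

\begin{remark}
For $p=-1$, \eqref{super} is the entropy power inequality of order infinity, with constant $1$. Now let $\xi,\eta$ be independent and infinitely divisible with square integrable densities, and \emph{not necessarily symmetric}. If $\xi'$ is an independent copy of $\xi$, then $\xi-\xi'$ is symmetric and infinitely divisible, and the maximum of its density is $\int f_\xi^2$. Hence \eqref{super} gives the inequality of order two,
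\[
\Bigl(\int f_{\xi+\eta}^2\Bigr)^{-2}\ge\Bigl(\int f_\xi^2\Bigr)^{-2}+\Bigl(\int f_\eta^2\Bigr)^{-2},
\]
with equality only for Gaussian variables.
\end{remark}

\subsection{The ratio when the jumps are symmetric}

We begin with expectations. The next two theorems hold for every value of $\Delta_n$.

\begin{theorem}\label{T3}
Under Assumption \ref{A1}, for $0<p<2$ we have
\begin{equation}\label{mean}
\E\bigl(B(p,\infty,\Delta_n)_T\mid\G\bigr)\le k^{1-p/2}\,\E\bigl(B(p,\infty,k\Delta_n)_T\mid\G\bigr).
\end{equation}
When the right side is finite, equality holds if and only if $\int_0^TF_t(\R)\,dt=0$ and, in each block, the $k$ sampling intervals carry the same integrated volatility. For $0<u<\infty$ we have
\begin{equation}\label{meantr}
\E\bigl(B(p,u,\Delta_n)_T\mid\G\bigr)\le\E\bigl(k^{1-p/2}B(p,u,k\Delta_n)_T+132\,k\,u^p\,U(u,k\Delta_n)_T\mid\G\bigr).
\end{equation}
\end{theorem}

To control the fluctuations of $S_n$, take $u_n<\infty$ and let
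\[
D_j^n=k^{1-p/2}\,|Y_j^n|^p1_{\{|Y_j^n|\le u_n\}}-\sum_{i=(j-1)k+1}^{jk}|\Delta_i^nX|^p1_{\{|\Delta_i^nX|\le u_n\}},\qquad Q_n=\sum_{j=1}^{J_n}(D_j^n)^2,
\]
where $Y_j^n$ is the increment of $X$ over the $j$th block. Given $\rho_n>0$, consider the critical region
\begin{equation}\label{crit}
C_n=\biggl\{S_n>k^{1-p/2}+\frac{z_a\sqrt{Q_n}+\rho_n\,k\,u_n^p\,\bigl(1+U(u_n,k\Delta_n)_T\bigr)}{B(p,u_n,k\Delta_n)_T}\biggr\}.
\end{equation}
If the denominator vanishes, the inequality is read after clearing denominators.

\begin{theorem}\label{T4}
Under Assumption \ref{A1}, for $0<p<2$ and $0<a\le1/2$ we have
\[
\P(C_n\mid\G)\le a+\frac4{\rho_n^{2/3}}+\frac{264+2z_a}{\rho_n}.
\]
In particular, if $\rho_n\to\infty$, then $\limsup_n\sup\P(C_n)\le a$, where the supremum is over all cutoffs and all processes satisfying Assumption \ref{A1}.
\end{theorem}

\begin{remark}
The numerical constants are not optimized, but the term with $\rho_n$ costs nothing asymptotically in the setting of \cite{AJ}. Suppose that a Brownian component is present, that the jumps are stable-like with index $\beta<1<p$, and that $u_n=\Delta_n^\varpi$ with $0<\varpi<1/2$. By Lemmas 4 and 7 of \cite{AJ}, this term contributes $O_P(\rho_nu_n^{p-\beta}\Delta_n^{1-p/2})$ to the critical value. For $\rho_n=\log(1/\Delta_n)$ this is $o_P(\sqrt{\Delta_n})$ as soon as $\varpi>(p-1)/(2p-2\beta)$, which is the condition imposed there. With these choices and $X$ a Brownian motion, the classical central limit theorem gives $\P(C_n)\to a$, so $z_a$ cannot be lowered.
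\end{remark}

\begin{remark}
Suppose that the observations carry an independent additive i.i.d.\ noise, which is nondegenerate and bounded by $c$, and take $u_n=3c$. Then $S_n\to k$ by the law of large numbers, $B(p,u_n,k\Delta_n)_T$ is of order $1/\Delta_n$, $Q_n=O(1/\Delta_n)$, and $U(u_n,k\Delta_n)_T$ stays bounded. Thus $\P(C_n)\to1$ if $\rho_n\Delta_n\to0$. Assumption \ref{A1} could of course be tested from the signs of the increments alone. The role of Theorem \ref{T4} is to say what a large value of $S_n$ rules out.
\end{remark}

Inequality \eqref{mean} cannot hold under arbitrary leverage. Indeed, by martingale representation, a simple random walk on a given grid is the restriction of a Brownian stochastic integral. For a fixed model, the bound does persist to first order, without any assumption ensuring that $S_n$ converges.

\begin{theorem}\label{T5}
Suppose that Assumption \ref{A2} holds. Let $1\le p<2$, $u_n=\infty$ and $\Delta_n\to0$. Then $\P(S_n>k^{1-p/2}+\varepsilon)\to0$ for every $\varepsilon>0$.
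\end{theorem}

\subsection{The ratio when the jumps are skewed}

We write $\Pi_\mu$ for a Poisson variable with mean $\mu$.

\begin{theorem}\label{T6}
Let $T=1$, $k=2$ and $1<\beta<2$. There are a sequence $\Delta_n\to0$ and a purely discontinuous L\'evy martingale $X$, with bounded jumps and Blumenthal--Getoor index $\beta$, with the following property. For all $p\in(0,\beta)$ and all cutoffs $u_n\in[\sqrt{\Delta_n},\infty]$,
\[
S_n\stackrel{\P}{\longrightarrow}\frac{2\,\E|\Pi_{1/2}-1/2|^p}{\E|\Pi_1-1|^p}>2^{1-p/2}.
\]
For $p=1$ the limit is $\sqrt e$.
\end{theorem}

\begin{remark}
So a value of $S_n$ above $k^{1-p/2}$ is compatible with a process which has neither noise nor a Brownian component. This effect is removed by differencing the increments, a device used in \cite{JT,T15}. Let $X$ be the sum of a process satisfying Assumption \ref{A1} and an arbitrary L\'evy process, independent of that process and of $\G$ jointly. Given $\G$, the variables $\Delta_{2i}^nX-\Delta_{2i-1}^nX$ are independent, symmetric and infinitely divisible. The proofs of \eqref{mean}, \eqref{meantr} and Theorem \ref{T4} use nothing else, so these results hold when the statistics are built from the differences.
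\end{remark}

\section{Technical results}\label{sec:tech}

\subsection{A decomposition for the gamma law}

Let $G(s)=\exp(\frac32s-e^s)$. Up to the factor $2/\sqrt\pi$, this is the density of the logarithm of a gamma variable with shape $3/2$. Put $\ell=\log4$ and $\ell'=\log9$.

\begin{lemma}\label{L1}
There are integrable functions $g_2>0$ and $g_3\ge0$ on $\R$ such that
\begin{equation}\label{dec}
G'(s)=g_2(s)-g_2(s-\ell)+g_3(s)-g_3(s-\ell').
\end{equation}
\end{lemma}

\begin{proof}
The obstruction to taking $g_3=0$ is the smooth $\ell$-periodic function $P(s)=\sum_{j\in\mathbb Z}G'(s+j\ell)$. We show that it is small enough to be absorbed by $g_3$.

\emph{Step} (1) We construct a continuous $\ell$-periodic function $h$ with
\begin{equation}\label{coh}
h(s)-h(s-\ell')=P(s),\qquad0\le h\le0.066.
\end{equation}
Let $\theta=2\pi/\ell=4.5323\ldots$. Since $\int G(s)e^{-ixs}ds=\Gamma(\frac32-ix)$, we have
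\[
P(s)=\sum_{j\ne0}c_je^{ij\theta s},\qquad c_j=\frac{ij\theta}\ell\,\Gamma\Bigl(\frac32-ij\theta\Bigr).
\]
The identity $|\Gamma(\frac32+ix)|^2=\pi(\frac14+x^2)/\cosh\pi x$ gives
\[
|c_j|\le\frac\theta\ell\sqrt{2\pi(\tfrac14+\theta^2)}\;j^2e^{-\pi\theta|j|/2}\le37.4\,j^2\epsilon^{|j|},\qquad\epsilon=8.1\times10^{-4}.
\]
Let $d_j=1-e^{-ij\theta\ell'}$, so that $|d_j|=2|\sin(\pi j\log_23)|$. We have $|d_1|>1.92$. For $j\ge2$, let $m$ be the integer nearest to $j\log_23$ and put $x=m-j\log_23$. As $2^m$ and $3^j$ are distinct integers, $3^{-j}\le|2^x-1|\le|x|\le\frac12$. Therefore $|d_j|\ge4|x|\ge4\cdot3^{-j}$, and
\[
\sum_{j\ne0}\frac{|c_j|}{|d_j|}\le74.8\Bigl(\frac\epsilon{1.92}+\frac14\sum_{j\ge2}j^2(3\epsilon)^j\Bigr)<0.033.
\]
The real function $h(s)=0.033+\sum_{j\ne0}(c_j/d_j)e^{ij\theta s}$ satisfies \eqref{coh}.

\emph{Step} (2) The function $G'$ is positive to the left of $s_*=\log\frac32$ and negative to its right. The interval $I=[\log\frac3{16},\log\frac34)$ has length $\ell$ and lies to the left of $s_*$. Its translate $I+\ell'=[\log\frac{27}{16},\log\frac{27}4)$ lies to the right of $s_*$. The function
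\[
y\longmapsto|G'(\log y)|=|\tfrac32-y|\,y^{3/2}e^{-y}
\]
is log-concave on each side of $\frac32$. At $y=\frac3{16},\frac34,\frac{27}{16},\frac{27}4$ it exceeds $0.088$, $0.230$, $0.076$ and $0.107$ respectively. Hence $|G'|>0.066$ on $I\cup(I+\ell')$.

Set $g_3=h1_I$ and $w(s)=G'(s)-g_3(s)+g_3(s-\ell')$. Then $w>0$ on $(-\infty,s_*)$ and $w<0$ on $(s_*,\infty)$. Since $I$ is exactly one period, \eqref{coh} gives
\[
\sum_{j\in\mathbb Z}w(s+j\ell)=P(s)-h(s)+h(s-\ell')=0.
\]
We may thus define
\[
g_2(s)=\sum_{j\ge0}w(s-j\ell)=-\sum_{j\ge1}w(s+j\ell).
\]
The first expression shows that $g_2$ is positive and integrable on $(-\infty,s_*)$, and the second does the same on $[s_*,\infty)$. Finally $g_2(s)-g_2(s-\ell)=w(s)$, which is \eqref{dec}.
\end{proof}

\subsection{The behavior of the Laplace transform}

For $\xi$ with exponent $\psi$, put $\Lambda_\xi(\lambda)=\E e^{-\lambda\xi^2}$. Writing $e^{-\lambda x^2}$ as a Gaussian characteristic function, we get
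\begin{equation}\label{pars}
\Lambda_\xi(\lambda)=\frac1{\sqrt{\pi\lambda}}\int_0^\infty e^{-\phi(v)}\,dv,\qquad\phi(v)=\psi(v)+\frac{v^2}{4\lambda}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\Phi(t)=\Lambda_{L_t}(\lambda/t)$ be the function under study, and let
\[
M(y)=\frac{\Leb\{v>0:\phi(v)\le y\}}{\sqrt{4\lambda y}}\in[0,1].
\]
By \eqref{pars} and Fubini's theorem,
\[
\Phi(t)=\sqrt{\frac t{\pi\lambda}}\int_0^\infty e^{-t\phi(v)}dv
=\frac2{\sqrt\pi}\int_0^\infty t^{3/2}y^{1/2}e^{-ty}M(y)\,dy
=\frac2{\sqrt\pi}\int_\R M(e^s)\,G(s+\log t)\,ds.
\]
Since $M$ is bounded, we may differentiate under the integral. Lemma \ref{L1} gives
\begin{equation}\label{der}
t\,\Phi'(t)=\frac2{\sqrt\pi}\int_\R M(e^s/t)\,G'(s)\,ds
=-\frac2{\sqrt\pi}\sum_{m=2}^3\int_\R g_m(s)\bigl(M(m^2e^s/t)-M(e^s/t)\bigr)ds.
\end{equation}
For an integer $m\ge1$ we have $|\sin mx|\le m|\sin x|$, hence $\phi(mv)\le m^2\phi(v)$. It follows that
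\begin{equation}\label{gap}
M(m^2y)-M(y)=\frac{\Leb\{v>0:\phi(mv)/m^2\le y<\phi(v)\}}{\sqrt{4\lambda y}}\ge0,
\end{equation}
and so $\Phi'\le0$.

If $F\ne0$, then
\begin{equation}\label{strict}
4\phi(v)-\phi(2v)=4\psi(v)-\psi(2v)=2\int(1-\cos vx)^2F(dx)
\end{equation}
is positive on a nonempty open subset of $(0,\infty)$. By Fubini's theorem, \eqref{gap} with $m=2$ is then positive for a set of $y$ of positive measure. As $g_2>0$ everywhere, $\Phi'(t)<0$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
With constants $K_p\in(0,\infty)$ we have, in $[0,\infty]$,
\begin{equation}\label{rep}
\V_p(\xi)^{p/2}=
\begin{cases}
K_p\int_0^\infty(1-\Lambda_\xi(\lambda))\lambda^{-1-p/2}d\lambda,&0<p<2,\\[3pt]
K_p\int_0^\infty\Lambda_\xi(\lambda)\lambda^{-1-p/2}d\lambda,&-1<p<0,\\[3pt]
\lim_{\lambda\to\infty}\sqrt{2\lambda}\,\Lambda_\xi(\lambda)=\sqrt{2/\pi}\int_0^\infty e^{-\psi(v)}dv,&p=-1.
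\end{cases}
\end{equation}
The first two lines follow from Tonelli's theorem. The third uses \eqref{pars} and the fact that a nonnegative characteristic function is integrable if and only if the law has a bounded density, whose maximum is then at $0$.

(i) We have $\V_p(L_t)/t=\V_p(L_t/\sqrt t)$. Monotonicity follows from Theorem \ref{T1} and \eqref{rep}, and so does strict monotonicity when $p>-1$. For $p=-1$, multiply \eqref{der} by $-\sqrt{2\lambda}/t$, integrate over $[t_1,t_2]$ and let $\lambda\to\infty$. By \eqref{gap} and Fatou's lemma,
\[
\liminf_{\lambda\to\infty}\sqrt{4\lambda y}\,\bigl(M(4y)-M(y)\bigr)\ge\Leb\{v>0:\psi(2v)/4<y<\psi(v)\}.
\]
If $F\neq0$, the right side is positive for a set of $y$ of positive measure, by \eqref{strict}. A second use of Fatou's lemma gives strict monotonicity.

The exponent of $L_t/\sqrt t$ is $t\psi(v/\sqrt t)$, which decreases to $\sigma^2v^2/2$ along $t=4^{-j}$. The limit at $0$ now follows from \eqref{pars} and \eqref{rep}, by dominated convergence if $p>0$ and monotone convergence if $p<0$.

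(ii) Regard $\V_p$ as a function of the exponent. By \eqref{pars} and \eqref{rep} it is nondecreasing, and $\V_p^{p/2}$ is concave if $p>0$ and convex if $p<0$. Let $\psi_1,\psi_2$ be the exponents of $\xi,\eta$, and let $c_i=\V_p(\psi_i)$. If some $c_i$ is $0$ or $\infty$, then \eqref{super} follows from monotonicity. Otherwise put $c=c_1+c_2$ and $w_i=c_i/c\in(0,1)$. By (i) we have $\V_p(\psi_i/w_i)\ge c_i/w_i=c$, strictly if $\psi_i$ is not Gaussian. Now
\[
\psi_1+\psi_2=w_1(\psi_1/w_1)+w_2(\psi_2/w_2).
\]
Concavity or convexity yields $\V_p(\psi_1+\psi_2)\ge c$, strictly unless both variables are Gaussian. For Gaussian variables equality is clear.

(iii) Define $c(\lambda)$ by $\Lambda_\xi(\lambda)=(1+2\lambda c(\lambda))^{-1/2}$. If $Z$ is independent of $\xi$, then $\xi+Z/\sqrt{2\lambda}$ has exponent $\phi$. So \eqref{pars} and \eqref{rep} give
\[
c(\lambda)=\V_{-1}\bigl(\xi+Z/\sqrt{2\lambda}\bigr)-\frac1{2\lambda}.
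\]
By (ii) with a Gaussian summand, $c(\lambda)$ is nonincreasing and is at least $\V_{-1}(\xi)$. The latter fact and \eqref{rep} settle the case $p=-1$.

Let $p>-1$ and $c=\V_p(\xi)$. The cases $c=0$ and $c=\infty$ are trivial. Otherwise let $d(\lambda)=\Lambda_\xi(\lambda)-(1+2\lambda c)^{-1/2}$. By \eqref{rep}, $\int d(\lambda)\lambda^{-1-p/2}d\lambda=0$. Since $c(\lambda)$ is nonincreasing, there is $\lambda_0\in(0,\infty)$ such that $d\le0$ on $(0,\lambda_0)$ and $d\ge0$ on $(\lambda_0,\infty)$. Hence
\[
\int_0^\infty d(\lambda)\lambda^{-1-q/2}d\lambda\le\lambda_0^{(p-q)/2}\int_0^\infty d(\lambda)\lambda^{-1-p/2}d\lambda=0.
\]
By \eqref{rep} this means $\V_q(\xi)\ge c$, for either sign of $q$.
\end{proof}

\subsection{The effect of truncation}

\begin{lemma}\label{L2}
Let $\xi_1,\dots,\xi_k$ be independent, symmetric and infinitely divisible, with sum $Y$, and let $0<p<2$.
\begin{itemize}
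\item[\textup{(i)}] We have $\sum_i\E|\xi_i|^p\le k^{1-p/2}\E|Y|^p$. If the right side is finite, equality holds if and only if the $\xi_i$ are Gaussian with a common variance, possibly zero.
\item[\textup{(ii)}] For $0<u<\infty$, the variable $D=k^{1-p/2}|Y|^p1_{\{|Y|\le u\}}-\sum_i|\xi_i|^p1_{\{|\xi_i|\le u\}}$ satisfies
\[
\E D\ge-132\,k\,u^p\,\P(|Y|>u).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) H\"older's inequality and \eqref{super} give
\[
\sum_i\V_p(\xi_i)^{p/2}\le k^{1-p/2}\Bigl(\sum_i\V_p(\xi_i)\Bigr)^{p/2}\le k^{1-p/2}\V_p(Y)^{p/2}.
\]
Equality in the first step forces the $\V_p(\xi_i)$ to be equal. Equality in the second then forces the variables to be Gaussian.

(ii) Realize the $\xi_i$ as the values at time $1$ of independent symmetric L\'evy processes. Let $L$ be the sum of these processes, so that $Y=L_1$. Note that $D\ge-ku^p$.

\emph{Step} (1) Suppose that all jumps are bounded by $u$, and let $\pi_0=\P(|Y|>u)$. If $\pi_0>1/4$ there is nothing to prove. Otherwise we use the iteration argument of Hoffmann-J{\o}rgensen \cite{HJ}. Let $\tau_0=0$ and $\tau_{m+1}=\inf\{t>\tau_m:|L_t-L_{\tau_m}|>u\}$, and let $N$ be the number of $m\ge1$ with $\tau_m<1$. Each increment $L_{\tau_{m+1}}-L_{\tau_m}$ is bounded by $2u$, and $L_1=L_{1-}$ a.s. Hence $|Y|\le(2N+1)u$ a.s. L\'evy's maximal inequality gives $\P(\tau_1<1)\le2\pi_0$, and the strong Markov property gives $\P(N\ge m)\le(2\pi_0)^m$. Thus
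\[
\E\bigl(|Y|^p1_{\{|Y|>u\}}\bigr)\le2\pi_0u^p\sum_{m\ge1}(2m+1)^22^{1-m}=132\,\pi_0u^p.
\]
All moments are finite here, so (i) yields $\E D\ge-132\,k^{1-p/2}\pi_0u^p$, which is enough.

\emph{Step} (2) In general, let $A$ be the event that one of the $k$ processes has a jump larger than $u$ in absolute value on $[0,1]$. Conditionally on $A^c$, the $\xi_i$ are as in Step (1). Hence
\[
\E(D1_{A^c})\ge-132\,k\,u^p\,\P(A^c\cap\{|Y|>u\}).
\]
Conditionally on $A$, the first large jump $\zeta$ of $L$ is symmetric and independent of $Y'=Y-\zeta$. At least one of $|Y'+\zeta|$ and $|Y'-\zeta|$ exceeds $u$, so $\P(A)\le2\P(A\cap\{|Y|>u\})$. Therefore $\E(D1_A)\ge-2ku^p\,\P(A\cap\{|Y|>u\})$. Adding the two bounds finishes the proof.
\end{proof}

\subsection{Moments of the Poisson law}

\begin{lemma}\label{L3}
For $0<p<2$ we have $2^{p/2}\,\E|\Pi_{1/2}-1/2|^p>\E|\Pi_1-1|^p$.
\end{lemma}

\begin{proof}
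The variables $R=2(\Pi_{1/2}-\frac12)^2$ and $R'=(\Pi_1-1)^2$ have mean $1$. We must show that $\E R^{1-s}>\E R'^{\,1-s}$ for $s=1-p/2\in(0,1)$.

The size-biased law of $R$ gives mass $\alpha=\frac34e^{-1/2}$ to the point $\frac12$, and the rest to $(1,\infty)$. In the series for $\E(R\log R;R>1)$, the terms for $\Pi_{1/2}=2,\dots,6$ are less than $0.514$, $0.399$, $0.124$, $0.024$ and $0.004$. Each later term is less than a fifth of the preceding one. So the sum is less than $1.07<2(1-\alpha)$, and Jensen's inequality gives
\[
\E R^{1-s}\ge\alpha2^s+(1-\alpha)e^{-2s}.
\]
The size-biased law of $R'$ gives mass $\alpha_1=\frac32e^{-1}$ to $1$, mass $\alpha_2=\frac23e^{-1}$ to $4$, and the remaining mass $\alpha_3$ to $[9,\infty)$. Hence
\[
\E R'^{\,1-s}\le\alpha_1+\alpha_24^{-s}+\alpha_39^{-s}.
\]
Let $f(s)$ be the first bound minus the second. Then $f(0)=0$ and
\[
f'(0)=\alpha\log2-2(1-\alpha)+\alpha_2\log4+\alpha_3\log9>0.01.
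\]
On $[0,1]$ we have $4^{-s}\le2e^{-2s}$ and $9^{-s}\le e^{-2s}$, so
\[
e^{2s}f''(s)\ge4(1-\alpha)-2\alpha_2\log^24-\alpha_3\log^29>2.18-0.95-0.98>0.
\]
Thus $f>0$ on $(0,1]$.
\end{proof}

\subsection{Proof of the theorems on $S_n$}

Theorem \ref{T3} follows by applying Lemma \ref{L2} to each block, conditionally on $\G$.

\begin{proof}[Proof of Theorem \ref{T4}]
We work conditionally on $\G$ and drop the index $n$. We may assume that $\rho\ge264$, since otherwise the bound exceeds $1$. The $D_j$ are independent and bounded in absolute value by $c=ku^p$, and $U=U(u,k\Delta)_T$ is a sum of independent Bernoulli variables. Put
\[
\Sigma=\sum_jD_j,\qquad\mu=\E U,\qquad q^2=\E Q,\qquad s^2=\operatorname{Var}\Sigma\le q^2.
\]
The critical region is $C=\{-\Sigma>z_a\sqrt Q+\rho c(1+U)\}$, and Lemma \ref{L2} gives $\E\Sigma\ge-132c\mu$. Therefore, on $C$,
\[
\E\Sigma-\Sigma>z_as+\rho c-R,\qquad\text{where }R=132c(\mu-2U)^++z_a(q-\sqrt Q)^+.
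\]
We have $(\mu-2U)^+\le(U-\mu)^2/\mu$ and $\operatorname{Var}U\le\mu$. We also have $(q-\sqrt Q)^+\le|Q-q^2|/q$ and $\operatorname{Var}Q\le c^2q^2$. (If $\mu$ or $q$ is zero, the corresponding term of $R$ vanishes.) Hence $\E R\le(132+z_a)c$, and
\[
\P(C)\le\frac{264+2z_a}\rho+\P\bigl(\E\Sigma-\Sigma>z_as+\rho c/2\bigr).
\]
If $s\le\rho^{2/3}c$, the last probability is at most $4\rho^{-2/3}$ by Chebyshev's inequality. Otherwise we use the Berry--Esseen theorem for independent summands, which holds with constant $1$. It bounds the same probability by
\[
a+s^{-3}\sum_j\E|D_j-\E D_j|^3\le a+2c/s\le a+2\rho^{-2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
By localization we may assume that $1/K\le|H|\le K$. Here and below $K$ is a constant which does not depend on $n$ and may vary. Until the last step we take $b=0$.

\emph{Step} (1) We split $L$ into small and large jumps. Let $t_j=jk\Delta_n$ and
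\[
\delta_j=\sup_{t_{j-1}<s\le t_j}|H_{s-}-H_{t_{j-1}}|,\qquad\gamma_n=1+\sum_{j=1}^{J_n}\E\delta_j^{2p},\qquad\lambda_n=\sqrt{\gamma_nJ_n}.
\]
As $H$ is bounded and c\`adl\`ag, $\gamma_n=o(J_n)$. So $\lambda_n\to\infty$, $\gamma_n=o(\lambda_n)$ and $\lambda_n=o(J_n)$. Since $F$ is infinite, for some $x_n>0$ we can write $F=F'+F''$ with both measures symmetric, $F'$ carried by $\{|x|\le x_n\}$, and $F''$ carried by $\{|x|\ge x_n\}$ with mass $\lambda_n/T$. Correspondingly $L=L'+L''$, where the two L\'evy processes are independent and $L''$ is compound Poisson with L\'evy measure $F''$. (To split atoms at $\pm x_n$, we extend the filtered space by attaching independent marks to the jumps.)

Let $A_t=[L',L']_t^{p/2}$ and $e_n=\E A_{t_1}$. For a stopping time $\tau\le t_1$, subadditivity of $x^{p/2}$ gives $\E(A_{t_1}-A_{\tau-}\mid\mathcal F_\tau)\le x_n^p+e_n$. The usual energy inequality follows:
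\[
\E A_{t_1}^2\le2\,\E\int_0^{t_1}(A_{t_1}-A_{s-})\,dA_s\le2e_n(e_n+x_n^p).
\]
Let $q_j$ be the increment of $[L',L']$ over block $j$, and let $\alpha_n=J_ne_n+\lambda_nx_n^p$. For large $n$ we obtain
\begin{equation}\label{energy}
\sum_j\E q_j^p\le2\alpha_n^2/\lambda_n.
\end{equation}
Let $\zeta_1,\dots,\zeta_N$ be the jumps of $L''$ on $[0,T]$, listed in random order. Put $\Theta_n=\sum_l|\zeta_l|^p$ and $R_n=J_ne_n+\Theta_n$. Since $N/\lambda_n\to1$ in probability, $\alpha_n/R_n$ is bounded in probability.

\emph{Step} (2) We approximate the increments $\Delta_i^nX$ by variables $y_i$. If block $j$ contains no jump of $L''$, set $y_i=H_{t_{j-1}}\Delta_i^nL'$ on this block. If it contains exactly one, at time $\tau$, set $y_i=H_{\tau-}\Delta L''_\tau$ for the interval containing $\tau$ and $y_i=0$ for the others. In the remaining blocks set $y_i=0$. Then $\sum_i|\Delta_i^nX-y_i|^p\le K(I_1+I_2+I_3)$, with the following three terms.

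The term $I_1$ is the sum, over all sampling intervals, of the $p$th absolute powers of the integrals $\int(H_{s-}-H_{t_{j-1}})\,dL'_s$. The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities and \eqref{energy} give
\[
\E I_1\le K\sum_j\E(\delta_j^pq_j^{p/2})\le K\alpha_n\sqrt{\gamma_n/\lambda_n}.
\]
The term $I_2$ is the sum of $|\Delta_i^nL'|^p$ over the blocks which contain a jump of $L''$. By independence, $\E I_2\le K\lambda_ne_n=o(\alpha_n)$. Finally $I_3=\sum_l\nu_l|\zeta_l|^p$, where $\nu_l$ is the number of other jumps of $L''$ in the block of $\zeta_l$. Given $N$ and the $\zeta_l$, the jump times are independent and uniform, so the conditional expectation of $I_3$ is at most $N\Theta_n/J_n$. Altogether,
\begin{equation}\label{approx}
I_1+I_2+I_3=o_P(R_n).
\end{equation}

\emph{Step} (3) Put $\eta_n=\E|L'_{\Delta_n}|^p$, $\eta_n'=\E|L'_{k\Delta_n}|^p$ and $h_n=\sum_j|H_{t_{j-1}}|^p$. The Burkholder--Davis--Gundy and L\'evy inequalities give $e_n/K\le\eta_n'\le Ke_n$. The two sums
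\[
\sum_j|H_{t_{j-1}}|^p\Bigl(\sum_{i=(j-1)k+1}^{jk}|\Delta_i^nL'|^p-k\eta_n\Bigr),\qquad
\sum_j|H_{t_{j-1}}|^p\bigl(|L'_{t_j}-L'_{t_{j-1}}|^p-\eta_n'\bigr)
\]
are sums of martingale differences. By \eqref{energy} their variances are at most $K\alpha_n^2/\lambda_n$, so they are $o_P(R_n)$. Removing the blocks which contain a jump of $L''$ changes the corresponding uncentered sums by at most $KI_2$.

The blocks with exactly one jump of $L''$ contribute the same amount $\Theta_n'$ to the power variations of $(y_i)$ at the two frequencies, and $(\Theta_n-I_3)/K\le\Theta_n'\le K\Theta_n$. Using \eqref{approx} and Minkowski's inequality to return from $(y_i)$ to $X$, we get
\[
\begin{aligned}
B(p,\infty,\Delta_n)_T&=k\eta_nh_n+\Theta_n'+o_P(R_n),\\
B(p,\infty,k\Delta_n)_T&=\eta_n'h_n+\Theta_n'+o_P(R_n).
\end{aligned}
\]
Lemma \ref{L2}(i) gives $k\eta_n\le k^{1-p/2}\eta_n'$. Moreover $k^{1-p/2}>1$ and $\eta_n'h_n+\Theta_n'\ge R_n/K-o_P(R_n)$. This proves the theorem when $b=0$.

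\emph{Step} (4) If $L$ has infinite variation, so does $\int H_{s-}\,dL_s$, and the sum of its absolute increments at step $k\Delta_n$ tends to infinity. By H\"older's inequality, its $p$th power variation at that step, divided by $\Delta_n^{p-1}$, also tends to infinity. The power variations of the drift are $O(\Delta_n^{p-1})$ at both frequencies. By Minkowski's inequality the drift does not affect the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
Let $\lambda_j=2^{j^2}$, $x_j=\lambda_j^{-1/\beta}$ and $\Delta_n=1/(2\lambda_n)$. With independent Poisson processes $N^j$ of rates $\lambda_j$, set
\[
X_t=\sum_{j\ge1}x_j(N_t^j-\lambda_jt).
\]
The series $\sum_j\lambda_jx_j^r$ converges if and only if $r>\beta$. So $X$ is a well-defined purely discontinuous L\'evy martingale with index $\beta$.

Fix $r\in(p\vee1,\beta)$ and $l\in\{1,2\}$, and consider $X_{l\Delta_n}/x_n$. The term $j=n$ has the law of $\Pi_{l/2}-l/2$. The terms $j>n$ have total variance at most $\sum_{j>n}(\lambda_j/\lambda_n)^{1-2/\beta}$, which tends to $0$. Since $|x|^r\le|x|+x^2$, we have $\E|\Pi_\mu-\mu|^r\le3\mu$. So the sum of the terms $j<n$ has $L^r$ norm at most $3\sum_{j<n}(\lambda_j/\lambda_n)^{1/r-1/\beta}$, which also tends to $0$.

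As $u_n/x_n\to\infty$, the variables $|X_{l\Delta_n}/x_n|^p1_{\{|X_{l\Delta_n}|\le u_n\}}$ converge in law to $|\Pi_{l/2}-l/2|^p$, and they are bounded in $L^{r/p}$. The weak law of large numbers for uniformly integrable arrays with i.i.d.\ rows gives
\[
l\Delta_n\,x_n^{-p}\,B(p,u_n,l\Delta_n)_1\stackrel{\P}{\longrightarrow}\E|\Pi_{l/2}-l/2|^p.
\]
This identifies the limit of $S_n$, and Lemma \ref{L3} shows that it exceeds $2^{1-p/2}$. For $p=1$ the two expectations are $e^{-1/2}$ and $2e^{-1}$, so the limit is $\sqrt e$.
\end{proof}

\end{document}
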